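# Cubic Ambiguity: Tight Bounds on Gaussian Cancellations under Adjacency Faithfulness

Claude

*Autonomous unpublished manuscript*

When only **adjacency faithfulness** is assumed, the data can contain independences that the true DAG does not entail. The RCPC algorithm discards such **non-Markov (NM) statements** in order to orient more edges. We determine how many unrelated NM statements a Gaussian model can carry. Let two nonadjacent sources have $m$ common children, joined by any DAG with $h$ edges, and draw conditioning sets at random from those that meet two fixed halves of the children equally. With high probability, $h-O(m\log m)$ draws are exactly the NM separating sets of an adjacency-faithful Gaussian, while $h+O(m\log m)$ draws force exponentially many more. It follows that $n$ variables have $2^{n^3/2+O(n^2\log n)}$ Gaussian conditional independence (CI) structures. It also follows that **describing exactly the DAGs compatible with a Gaussian takes $n^3/2+O(n^2\log n)$ bits in the worst case**, even if the skeleton lacks only one edge.

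## Gaussian Causal Inference Fundamentals

All Gaussians are centered and nonsingular. Logarithms are base 2, and implicit constants are absolute.

- **Compatibility.** A DAG is *compatible* with $P$ if $P$ is Markov to it and adjacent variables are dependent given every set of other variables.
- **CI structure.** This is the set of all statements $(X\perp\!\!\!\perp Y\mid W)_P$ with $X,Y$ single variables.
- **The DAG $G_H$.** Let $H$ be any DAG on $B_1,\dots,B_m$ with $h$ edges. Add nonadjacent vertices $A,C$ and all edges $A\to B_i\leftarrow C$. Put $n=m+2$.
- **Separating sets.** Write
$$\mathrm{Sep}(P)=\{S\subseteq[m]:(A\perp\!\!\!\perp C\mid B_S)_P\}.$$
Only $\emptyset$ d-separates $A$ and $C$ in $G_H$, so every other member is an NM statement.
- **Balanced sets.** Let $I_+=\{1,\dots,\lfloor m/2\rfloor\}$ and $I_-=[m]\setminus I_+$. A set $S$ is *balanced* if $|S\cap I_+|=|S\cap I_-|$. The number of balanced sets is
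$$M=\binom m{\lfloor m/2\rfloor}\ge \frac{2^m}{m+1}.$$
- **Random lists.** A *random list* $S_1,\dots,S_k$ consists of independent, uniformly chosen balanced sets.

## RCPC Algorithm [Lee and Kocaoglu] and Earlier Bounds

- Conservative PC [Ramsey et al.'06] marks $\langle A,B_i,C\rangle$ as unfaithful when the separating sets disagree about $B_i$. Rule R5 of RCPC removes separating sets that conflict with known orientations and examines the rest again. Both algorithms return an extended pattern. In the examples of [Lee and Kocaoglu], two separating sets are listed for $A,C$. We ask which lists can occur, and how much of a list any improved output can retain.
- [Uhler et al.'13] study the hypersurfaces on which single cancellations occur. [Drton et al.'24] study what one extra independence implies. Here we intersect almost as many of these hypersurfaces as there are parameters.
- For the number of Gaussian CI structures, [Boege and Kahle'20, Remark 3.11] record a lower bound of $2^{\binom n2}$ and, using [Nelson'18], an upper bound of $2^{O(n^3)}$. Theorem 2 closes this gap, including the leading constant in the exponent.

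## Sources of Prescribed Cancellations

Let $A,C,\varepsilon_1,\dots,\varepsilon_m$ be independent standard normals, and set
$$\eta_j=\sum_{i\to j\text{ in }H}\beta_{ij}\eta_i+\varepsilon_j,\qquad B_j=a_jA+c_jC+\eta_j. \tag{1}$$
Substituting $\eta_i=B_i-a_iA-c_iC$ gives linear structural equations on $G_H$. Conversely, every Gaussian Markov to $G_H$ has this form after its variables are rescaled.

Let $\Omega=\mathrm{Cov}(\eta)$, with principal submatrices $\Omega_S$. The precision matrix of $(A,C)$ given $B_S$ is $I+[a_S\ c_S]^\top\Omega_S^{-1}[a_S\ c_S]$. Hence
$$S\in\mathrm{Sep}(P)\iff f_S:=a_S^\top\Omega_S^{-1}c_S=0. \tag{2}$$

**The base model.** Take $\beta=0$ and
$$(a_i,c_i^0)=w_+:=(1,1)\ \text{ for } i\in I_+,\qquad (a_i,c_i^0)=w_-:=(2,-\tfrac12)\ \text{ for } i\in I_-.$$
The path through $B_i$ contributes $\pm1$ to $f_S$, so exactly the balanced sets separate.

**Perturbing it.** Keep $a$ fixed, and describe $(c,\beta)$ by the coordinates $u\in\mathbb R^{m+h}$ given by
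$$u_i=a_i(c_i-c_i^0),\qquad u_{ij}=-(a_ic_j^0+a_jc_i^0)\,\beta_{ij}.$$
The last bracket equals $2$, $-2$ or $3/2$, so this change of coordinates is invertible. Identify a set with its indicator vector $x\in\{0,1\}^m$, and define
$$\varphi(x)=\big((x_i)_{i\in[m]},\ (x_ix_j)_{ij\in H}\big)\in\mathbb R^{m+h}.$$
To first order in $\beta$, the matrix $\Omega-I$ has entries $\beta_{ij}$ at $(i,j)$ and $(j,i)$ for each edge, and zeros elsewhere. Therefore
$$f_S(u)=|S\cap I_+|-|S\cap I_-|+\langle u,\varphi(S)\rangle+O_m(\|u\|^2). \tag{3}$$

**Free lists.** Call $S_1,\dots,S_k$ *free* if $\varphi(S_1),\dots,\varphi(S_k)$ are linearly independent and their span contains

- no $\varphi(U)$ with $U$ nonempty and outside the list, and
- no unit vector of an edge coordinate.

**Lemma 1.** For every free list of balanced sets, there is a Gaussian $P$ compatible with $G_H$ such that $\mathrm{Sep}(P)=\{\emptyset,S_1,\dots,S_k\}$.

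*Proof.* A real vector space is not a finite union of proper subspaces. So some $u^*$ is orthogonal to every $\varphi(S_l)$ and to none of the vectors excluded from the span.

By (3), the functions $f_{S_l}$ vanish at $0$ and have independent gradients there. The implicit function theorem gives a smooth curve $u(t)=tu^*+O(t^2)$ on which they all vanish.

For any other nonempty $U$, either the constant term or the linear term of $f_U(u(t))$ is nonzero. Thus $\mathrm{Sep}(P)$ is as claimed for all small $t\ne0$.

It remains to check adjacency faithfulness. Fix an edge and a conditioning set $W$. In the base model, let $V$ be the covariance matrix of $(A,C)$ given $W$, and let $w_i\in\{w_+,w_-\}$ be the coefficient vector of $B_i$. For distinct $B_i,B_j\notin W$,
$$\mathrm{Cov}((A,C),B_i\mid W)=Vw_i,\qquad \mathrm{Cov}(B_i,B_j\mid W)=w_i^\top Vw_j .$$

- *$W$ contains neither $A$ nor $C$.* Suppose it contains $p$ children from $I_+$ and $q$ from $I_-$. Then $V$ is a positive multiple of
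$$V'=\begin{pmatrix}1+p+q/4&q-p\\ q-p&1+p+4q\end{pmatrix}.$$
The vectors $V'w_+=(1+\frac{5q}4,\,1+5q)$ and $V'w_-=(2+\frac{5p}2,\,-\frac12-\frac{5p}2)$ have no zero entry. Also $w_+^\top V'w_-=\frac32$, and $w_\pm^\top V'w_\pm>0$.
- *$W$ contains exactly one of $A,C$.* Then $V$ has a single nonzero entry, on the diagonal. The relevant covariances are nonzero because $w_+$ and $w_-$ have no zero entry.
- *$W$ contains both.* Then the edge is some $B_i\to B_j$. Along the curve, its conditional covariance is $\beta_{ij}(t)+O(t^2)$. This is nonzero for small $t\neq0$, because $u^*_{ij}\ne0$.

In the first two cases the covariance stays nonzero near $t=0$ by continuity. There are finitely many conditions, so one small $t\ne0$ meets them all. ∎

## Random Lists Are Free

The next lemma descends from the theorem of [Odlyzko'88] on spans of random sign vectors. For all monomials of bounded degree at uniform points of the cube, [Abbe et al.'15] proved linear independence, and [Baldi and Vershynin'19] proved that the span contains no further point. We adapt their approach to an arbitrary graph and to balanced sets. Step 1 uses the standard footprint bound for zeros of polynomials.

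**Lemma 2.** Let $m$ be sufficiently large and $1\le k\le h-3000\,m\log m$. A random list of length $k$ is free with probability at least $1-1/m$.

*Proof.* Write the list as $x^1,\dots,x^k$. Put $L=\log m$ and $s=\lfloor m/(100L)\rfloor$. We use two facts repeatedly.

- An affine subspace of codimension $r$ contains at most a fraction $2^{-r}$ of the Boolean cube.
- The probability of an event is at most $(m+1)^{|J|}$ times its probability when the points $x^l$, $l\in J$, are instead uniform on the cube. Making this replacement and summing over all $J\subseteq[k]$ with $|J|\le s$ costs a factor of at most $m^{4s}\le2^{m/25}$.

**Step 0: Reserve some vertices.** Take a maximum cut $(X,Y)$ of the skeleton of $H$. At least half the edges at each vertex cross it. Vertices of $X$ with fewer than $20L$ crossing edges account for at most $20mL$ crossing edges. The other vertices of $X$ therefore account for at least $1000mL$.

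Among these other vertices, choose a minimal set $T$ with at least $1000mL$ crossing edges. It has at most $1001mL$ crossing edges, so it meets at most $2002mL$ edges of $H$.

For $p\in T$, let $N_p$ be its set of neighbors in $Y$, truncated to $s$ elements if it is larger. Put $d_p=|N_p|$. Truncation keeps at least a fraction $s/m$ of the neighbors, so for large $m$,
$$20L\le d_p\le s,\qquad \sum_{p\in T}d_p\ge1000sL\ge8m. \tag{4}$$
Let $\varphi_0$ consist of the coordinates of $\varphi$ belonging to edges that avoid $T$. There are at least $k+20mL$ of them.

**Step 1: The vectors $\varphi_0(x^l)$ are independent.** Let $E$ be the span of the vectors preceding $\varphi_0(x^l)$, and let $Q=\{x\in\{0,1\}^m:\varphi_0(x)\in E\}$.

The annihilator of $E$ is a space of quadratic polynomials vanishing on $Q$, of dimension at least $20mL$. In the degree-lexicographic order it has at least $20mL$ distinct leading monomials $x_ix_j$. View these as the edges of a graph $\Gamma$. The endpoints of a maximal matching cover all edges, so $\Gamma$ has a matching of size at least $10L$.

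On $Q$, any monomial divisible by a square or by an edge of $\Gamma$ is a combination of smaller monomials. Hence the functions on $Q$ are spanned by the squarefree monomials that contain no edge of $\Gamma$. This gives
$$|Q|\le2^m(3/4)^{10L}\le2^mm^{-4}.$$
Step 1 therefore fails with probability at most $k(m+1)m^{-4}\le1/(2m)$.

**Step 2: Short combinations are not Boolean.** We exclude the event that
$$y=\sum_{l\in J}\lambda_lx^l\in\{0,1\}^m$$
for some $J$ with $2\le|J|\le s$, with these $x^l$ independent and every $\lambda_l\ne0$.

Fix $J$ and make its points uniform. Choose $|J|$ coordinates on which they are to form an invertible matrix, and choose the values of $y$ there. There are at most $(2m)^s$ choices. Exposing those coordinates determines $\lambda$.

For independent fair bits $\xi,\xi'$ and nonzero $\lambda_l,\lambda_{l'}$, the sum $\lambda_l\xi+\lambda_{l'}\xi'$ takes at least three values, each with probability at least $1/4$. So each remaining coordinate of $y$ lies in $\{0,1\}$ with probability at most $3/4$, independently of the others. The failure probability is at most
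$$m^{4s}(2m)^s(3/4)^{m-s}=2^{-\Omega(m)}.$$

**Step 3: Neighborhoods have large rank.** We claim that for every $p\in T$ and every $J$ of size $s$, the matrix $(x^l_i)_{l\in J,\,i\in N_p}$ has rank at least $d_p/2$.

Make its rows uniform and expose them in order. If the claim fails, more than $s/2$ rows fall in the span of the preceding rows while that span has dimension below $d_p/2$. This has probability at most $2^s2^{-d_ps/4}\le2^sm^{-5s}$. After summing over $p$ and $J$, the failure probability is at most $m(2/m)^s=2^{-\Omega(m)}$.

**Step 4: Long combinations miss every target.** A *target* is a vector $\varphi(y)$ with $y\in\{0,1\}^m$, or the unit vector of an edge coordinate. There are at most $2^{m+1}$ targets.

Fix a target $z$ and a set $J$ of size $s$. Consider the event that the conclusions of Steps 1 and 3 hold and
$$z=\sum_{l=1}^k\lambda_l\varphi(x^l),\qquad\text{with }\lambda_l\ne0\text{ for all }l\in J.$$
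Make the points of $J$ uniform. Expose every bit of the list except the bits $x^l_p$ with $l\in J$ and $p\in T$. This exposes all the vectors $\varphi_0(x^l)$, so by Step 1 there is at most one candidate for $\lambda$. It also exposes the matrices of Step 3.

For each $p\in T$, the edge coordinates at $p$ require
$$\sum_{l\in J}(\lambda_lx_i^l)\,x_p^l=z_{pi}-\sum_{l\notin J}\lambda_lx_i^lx_p^l\qquad(i\in N_p).$$
This is a fixed linear system of rank at least $d_p/2$ in the unexposed bits $(x_p^l)_{l\in J}$. Different vertices $p$ use disjoint bits. By (4), all the systems hold with probability at most $2^{-4m}$. Summing over $z$ and $J$ gives at most $2^{m+1}2^{m/25}2^{-4m}=2^{-\Omega(m)}$.

**Conclusion.** With probability at least $1-1/m$, all four steps succeed. By Step 1, the $\varphi(x^l)$ are independent, and the $x^l$ are distinct and nonzero.

Any $s$ or fewer of the $x^l$ are then independent. Otherwise a minimal dependent subset would express one of them as a combination excluded by Step 2.

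Now suppose that a nonzero target equals $\sum_l\lambda_l\varphi(x^l)$. By Step 4, fewer than $s$ coefficients are nonzero. The first $m$ coordinates of a target are Boolean, so by Step 2 exactly one coefficient is nonzero. That coefficient must be $1$, so the target is $\varphi(x^l)$ for a member of the list. ∎

## Long Lists Force Further Cancellations

We use **Bézout's inequality** [Heintz'83]. Suppose that $Z\subseteq\mathbb C^D$ is an irreducible variety and that $g$ has degree at most $d$ and does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{g=0\}$ have smaller dimension than $Z$, and their degrees sum to at most $d\deg Z$.

Part (a) below is a form of the zero-pattern bound of [Rónyai et al.'01]. Part (b) combines it with the sample compression argument of [Littlestone and Warmuth'86].

**Lemma 3.** Let $g_1,\dots,g_R$ be polynomials of degree at most $d\ge1$ in $D$ variables. Put $F(\theta)=\{i:g_i(\theta)=0\}$.

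a) There are at most $(Rd+1)^D$ different sets $F(\theta)$.

b) Draw $k\ge D$ independent uniform indices, and let $0<\delta<1$. The probability that they all lie in some $F(\theta)$ of size at most $\delta R$ is at most $(3kd/D)^D\delta^{k-D}$.

*Proof.* Scan any sequence of indices from $F(\theta)$, starting with $Z=\mathbb C^D$. Whenever the current polynomial $g$ does not vanish identically on $Z$, record it, and replace $Z$ by a component of $Z\cap\{g=0\}$ that contains $\theta$.

At most $D$ polynomials are recorded, and every scanned polynomial vanishes on the final $Z$. By Bézout's inequality and induction, a given record of length $j$ allows at most $d^j$ final varieties.

For (a), scan all of $F(\theta)$. Then $F(\theta)$ is exactly the set of indices whose polynomials vanish on the final $Z$. The number of possibilities is at most $\sum_{j\le D}(Rd)^j\le(Rd+1)^D$.

For (b), scan the sample. There are at most $(3k/D)^D$ choices for the set of recorded positions. Fix one, and expose the indices at those positions. This leaves at most $d^D$ candidates for $Z$. Since $\theta\in Z$, we need only consider candidates on which at most $\delta R$ of the polynomials vanish. For each of these, the unexposed polynomials all vanish on it with probability at most $\delta^{k-D}$. ∎

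## The Cancellation Threshold

**Theorem 1.** Let $m$ be sufficiently large, let $H$ be any DAG on $m$ vertices with $h$ edges, and put $D=h+2m$. Let $S_1,\dots,S_k$ be a random list of balanced sets.

a) Suppose $1\le k\le h-3000\,m\log m$. With probability at least $1-1/m$, some Gaussian $P$ compatible with $G_H$ has
$$\mathrm{Sep}(P)=\{\emptyset,S_1,\dots,S_k\}.$$

b) Suppose $k>D$. With probability at least $1-2^{-D}$, every Gaussian $P$ that is Markov to $G_H$ and has $S_1,\dots,S_k\in\mathrm{Sep}(P)$ satisfies
$$|\mathrm{Sep}(P)|\ge\tfrac13\,m^{-3D/(k-D)}\,M.$$

In particular, the bound in (b) is at least $2^{m/2}/(3m+3)$ when $k\ge h+5m\log m$. It is at least $\frac13m^{-3/\gamma}M$ when $k\ge(1+\gamma)D$ with $\gamma>0$.

*Proof.* Part (a) follows from Lemmas 1 and 2.

For (b), model (1) has $D$ parameters. By (2), a nonempty $S$ separates exactly when
$$g_S=a_S^\top\mathrm{adj}(\Omega_S)\,c_S$$
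vanishes. Put $g_\emptyset=0$. Since $H$ is acyclic, the entries of $\Omega$ are polynomials of degree at most $2(m-1)$. So $\deg g_S\le d:=2m^2$.

Apply Lemma 3(b) to the balanced sets, with $\delta=(6kd/D)^{-D/(k-D)}$. The failure probability is at most $2^{-D}$. Since $(k/D)^{D/(k-D)}<3$ and $12m^2\le m^3$, we have $\delta\ge\frac13m^{-3D/(k-D)}$.

Finally, if $k\ge h+5m\log m$, then $k-D\ge4m\log m$ and $D\le2m^2/3$. Hence $m^{-3D/(k-D)}\ge2^{-m/2}$. ∎

The threshold is thus $(1+o(1))h$ whenever $h/(m\log m)\to\infty$, whatever the shape of $H$.

**Theorem 2.**

a) For every $H$ on $m\ge2$ vertices, the Gaussians compatible with $G_H$ produce $2^{hm+O(m^2\log m)}$ different families $\mathrm{Sep}(P)$.

b) The number of Gaussian CI structures on $n$ labeled variables is $2^{n^3/2+O(n^2\log n)}$.

*Proof.* For (a), Lemma 3(a) gives the upper bound $(2^m\cdot2m^2+1)^{h+2m}$.

Generic parameters are faithful, so at least one family occurs. For the lower bound we may therefore assume that $m$ is large and that $k=\lfloor h-3000m\log m\rfloor\ge1$. By Theorem 1(a) and Lemma 2, at least half of the $M^k$ lists are realized exactly and have distinct nonempty members. Each family comes from at most $k!$ such lists. The number of families is at least
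$$\frac{M^k}{2\,k!}\ge\frac12\Big(\frac{2^m}{m^3}\Big)^k=2^{hm-O(m^2\log m)}.$$

For the lower bound in (b), take $H$ complete, so that $hm=n^3/2-O(n^2)$. For the upper bound, each of the $\binom n22^{n-2}$ CI statements says that a minor of the correlation matrix vanishes. Apply Lemma 3(a) with $D=\binom n2$ and $d=n$. ∎

## Short Outputs Cannot Be Exact

Consider any deterministic algorithm whose outputs each represent a fixed set of DAGs. It may read the exact covariance matrix and run for any length of time.

- It is **sound** if its output represents the true DAG whenever that DAG is compatible with $P$. Any compatible DAG could be the true one, so the output must represent them all.
- It is **exact** if its output represents the compatible DAGs and no others. This asks for more than orienting every edge on which they agree.

Let $K_n^-$ be the complete skeleton with only the edge $A-C$ removed.

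**Theorem 3.** For Gaussians on $n$ variables:

a) The least possible worst-case output length of an exact algorithm is $n^3/2+O(n^2\log n)$ bits. This remains true if the skeleton is known to be $K_n^-$.

b) Suppose that a sound algorithm has at most $2^b$ possible outputs on the skeleton $K_n^-$. Then some adjacency-faithful Gaussian with this skeleton has fewer than $n^2/2$ compatible Markov equivalence classes, while the output represents at least
$$2^{\,n-2b/n^2-O(\log n)}$$
classes.

*Proof.* The unshielded triples of $K_n^-$ are the triples $\langle A,B_i,C\rangle$. Markov equivalence is determined by the skeleton and the unshielded colliders [Verma and Pearl'90]. So a class is specified by the set $S$ of indices whose triples are non-colliders.

The vertex order "$B_S$, then $A$, then $C$, then the rest" gives a DAG in the class $S$. Its ordered Markov property is the single statement $A\perp\!\!\!\perp C\mid B_S$. Adjacency faithfulness depends only on the skeleton. Hence, if $H$ is complete and $G_H$ is compatible with $P$, the compatible classes are exactly the members of $\mathrm{Sep}(P)$.

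The lower bound in (a) now follows from Theorem 2(a). The upper bound follows from Theorem 2(b), since the CI structure determines the compatible DAGs.

For (b), we may assume that $n$ is large and $b\le n^3$. Take $H$ complete and
$$k=\lfloor h-3000m\log m\rfloor=n^2/2-O(n\log n).$$
For each free balanced list of length $k$, fix a distribution from Lemma 1. It has $k+1<n^2/2$ compatible classes.

Let $r$ be the largest number of classes represented by the output on any of these distributions. By soundness, each free list is contained in one of at most $2^b$ fixed families of size at most $r$. Lemma 2 then gives
$$\tfrac12\le2^b(r/M)^k.$$
Thus $\log r\ge\log M-(b+1)/k=n-2b/n^2-O(\log n)$. ∎

- **Consequence for RCPC.** An extended pattern on $K_n^-$ has $O(n^2)$ bits. Enlarging it to any format of $o(n^3)$ bits, under any sound rules, still leaves $2^{(1-o(1))n}$ classes open on an input that admits fewer than $n^2/2$.
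- **Part (b) is tight on such inputs.** For $b\le n^3/2$, record the first $\min(m,\lfloor2b/n^2\rfloor)$ bits of each separating set. This sound output fits in $b$ bits and represents at most $2^{n-2b/n^2+O(\log n)}$ classes.
- **Scope.** These results concern exact independences, as does the oracle setting of RCPC. The edges of $H$ in Lemma 1 may be very weak, and we make no finite-sample claim. Theorem 1(a) is proved only for balanced sets.

**Example 1 (No edges among the children).** For $m=2$, the base model is
$$B_1=A+C+\varepsilon_1,\qquad B_2=2A-\tfrac12C+\varepsilon_2.$$
It has $\mathrm{Sep}(P)=\{\emptyset,\{1,2\}\}$ and reproduces the statements listed in Example 2 of [Lee and Kocaoglu].

**Example 2 (An edge removes a forced cancellation).** Let $m=4$, and prescribe the separating sets $\{1,3\},\{1,4\},\{2,3\}$.

- If $H$ is empty, then $f_S$ is additive in $S$. So $\{2,4\}$ and $\{1,2,3,4\}$ must also separate.
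- Add the edge $B_2\to B_4$. Keep the base coefficients and $\mathrm{Var}(\eta_i)=1$, and give $\eta_2,\eta_4$ a small correlation $\rho\ne0$. The three prescribed sets still separate, but
$$f_{\{2,4\}}=f_{\{1,2,3,4\}}=-\frac{3\rho}{2(1-\rho^2)}\ne0.$$

## Reference

E. Abbe, A. Shpilka and A. Wigderson. "Reed–Muller codes for random erasures and errors." IEEE Transactions on Information Theory, 2015.

P. Baldi and R. Vershynin. "Polynomial threshold functions, hyperplane arrangements, and random tensors." SIAM Journal on Mathematics of Data Science, 2019.

T. Boege and T. Kahle. "Construction methods for gaussoids." Kybernetika, 2020. arXiv:1902.11260.

M. Drton, L. Henckel, B. Hollering and P. Misra. "Faithlessness in Gaussian graphical models." arXiv:2404.05306, 2024.

J. Heintz. "Definability and fast quantifier elimination in algebraically closed fields." Theoretical Computer Science, 1983.

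K. Lee and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness." Poster, Purdue University.

N. Littlestone and M. Warmuth. "Relating data compression and learnability." Manuscript, 1986.

P. Nelson. "Almost all matroids are nonrepresentable." Bulletin of the London Mathematical Society, 2018.

A. Odlyzko. "On subspaces spanned by random selections of ±1 vectors." Journal of Combinatorial Theory, Series A, 1988.

J. Ramsey, P. Spirtes and J. Zhang. "Adjacency-faithfulness and conservative causal inference." UAI, 2006.

L. Rónyai, L. Babai and M. Ganapathy. "On the number of zero-patterns of a sequence of polynomials." Journal of the American Mathematical Society, 2001.

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. "Geometry of the faithfulness assumption in causal inference." Annals of Statistics, 2013.

T. Verma and J. Pearl. "Equivalence and synthesis of causal models." UAI, 1990.
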